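# Linear Memory Is Necessary for the Combinatorial Metrical Task System Problem under the Uniform Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metrical task system (MTS) problem under the uniform metric when the $n$ states are vectors in $\{0,1\}^d$ and the costs are linear. The Weighted Marking algorithm of Nakazono, Moridomi, Hatano and Takimoto is $O(\log n)$-competitive and keeps one counter per coordinate instead of one per state. We ask whether these $d$ counters can be compressed further. We show that they cannot, even if any competitive ratio polynomial in $d$ is acceptable: in the worst case, $\Theta(d)$ bits are necessary and sufficient. With $b\ge d^{2/3}$ bits, $b=o(d)$, the best ratio can be $d^{\Omega(d/b)}$, and for memoryless algorithms it can be $2^{\Omega(\sqrt{d/\log d})}$. These bounds are unconditional and hold for randomized algorithms against an oblivious adversary. The proof also shows that online combinatorial optimization needs linear memory, although polylogarithmic memory suffices for the expert problem.

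## 1 Introduction

In a metrical task system, a player occupies one of $n$ states of a metric space. In each round it sees a cost for every state, may move, and pays the distance moved plus the cost of its new state. Its competitive ratio compares its total cost with that of the best sequence of states in hindsight. For the uniform metric, the Marking algorithm of Borodin et al. [3] attains the optimal order $O(\log n)$ by keeping a counter for each state.

Nakazono et al. [9] study the combinatorial version, where the states form a set $C\subseteq\{0,1\}^d$ and the costs are linear. Here $n$ may be exponential in $d$. Their starting point is that the $n$ counters are determined by one cumulative loss vector with $d$ entries. Their Weighted Marking algorithm keeps only this vector and remains $O(\log n)$-competitive.

The vector can still be much larger than a state. A network, for example, may have far more links than any one solution uses. This raises the following question.

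> *Can an algorithm use $o(d)$ bits of memory and still have a competitive ratio polynomial in $d$?*

There is some reason to expect so. For prediction with $d$ experts, reducing the memory to polylogarithmic size increases the regret by a factor of only about $\sqrt d$ [10].

In this paper, we answer the question in the negative. While $2d$ bits give the ratio $O(\log n)$ on every state set, there are state sets on which the following hold.

- A ratio of $d^a$ requires $\Omega(d/a)$ bits, for any fixed $a\ge1$, although a state can be described in $O(d^{1/4}\log d)$ bits.
- With $b$ bits, where $d^{2/3}\le b=o(d)$, the ratio is $d^{\Omega(d/b)}$.
- With at most $\sqrt{d\ln d}$ bits, the ratio is $2^{\Omega(\sqrt{d/\log d})}$.

Computation within a round is unrestricted, so optimization and sampling oracles do not help. The hard sets are random families of sparse vectors. We also give explicit sets on which $d^{1-\varepsilon}$ bits force the ratio $2^{d^{\Omega(1)}}$.

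Our adversary hides several sets of coordinates and charges losses on small random samples of them. The samples are renewed at geometrically increasing time scales. We show that a state which escapes the next loss must belong to a short list of candidates at the first scale, hence at the second scale, and so on. At the last scale the list is empty.

### 1.1 Related Work

Raghavan and Snir [12] study memory as a resource in competitive analysis. Christou et al. [4] determine the ratio of memoryless algorithms for the generalized $k$-server problem on uniform metrics. The costs in that problem are not linear in the natural encoding of a state.

For $d$ experts and $b$ bits, Srinivas et al. [14] prove a regret lower bound of $\Omega(\sqrt{dT/b})$. Improving on Peng and Zhang [11], Peng and Rubinstein [10] match it up to logarithmic factors against an oblivious adversary, for all $b\ge\mathrm{polylog}(dT)$. They suggest structured sets of experts as a direction for further work. The lower bound for experts delays learning by only polynomially many rounds, so it does not answer our question.

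Superpolynomial lower bounds are known in other models. Raz [13] proves one for parity learning, where the loss functions span a space of exponential dimension. Edmonds et al. [5] prove one for directed connectivity on a restricted class of automata.

The closest work in technique is that of Blanchard [1], building on Marsden et al. [8], on finding a point of a convex set with a separation oracle. He hides independent random subspaces and probes them by smaller subspaces that are resampled in nested periods. Our adversary is a combinatorial analogue of this scheme. His bounds concern superlinear memory, and they are superpolynomial only when the required accuracy is superpolynomially small. In our instances, all states and losses are $0$–$1$ vectors.

## 2 Preliminaries

Let $C\subseteq\{0,1\}^d$ and $n=|C|$. We identify a state with a subset of $[d]=\{1,\dots,d\}$. The adversary fixes a task sequence $\sigma=(\boldsymbol\ell_1,\dots,\boldsymbol\ell_T)$ in advance, with $\boldsymbol\ell_t\in[0,1]^d$. Starting from a state $\boldsymbol c_0$, in round $t$ the algorithm

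1. sees $\boldsymbol\ell_t$,
2. selects $\boldsymbol c_t\in C$, and
3. pays $\boldsymbol c_t\cdot\boldsymbol\ell_t$, plus $1$ if $\boldsymbol c_t\ne\boldsymbol c_{t-1}$.

Let $\mathrm{cost}_A(\sigma)$ be the total cost of an algorithm $A$, and let $\mathrm{cost}_{\mathrm{OPT}}(\sigma)$ be the least total cost of any sequence of states. We call $A$ $\rho$-competitive if there is a constant $\beta$ such that, for all $\sigma$,

$$\mathbb E[\mathrm{cost}_A(\sigma)]\le\rho\,\mathrm{cost}_{\mathrm{OPT}}(\sigma)+\beta .$$

Allowing $\beta$ only strengthens our lower bounds.

An algorithm *uses $b$ bits* if, between rounds, it keeps only its current state and a string $s_t\in\{0,1\}^b$. We call $(\boldsymbol c_t,s_t)$ its *configuration*, so there are $2^bn$ configurations. Formally,

$$(\boldsymbol c_t,s_t)=\phi_t(\boldsymbol c_{t-1},s_{t-1},\boldsymbol\ell_t,\omega),$$

where the functions $\phi_t$ are arbitrary and may depend on $C$, and $\omega$ is a random seed independent of $\sigma$. Thus the clock and the random bits are free. In the lower bounds, the initial configuration may be any function of $\omega$. Memoryless algorithms are covered by $b=0$.

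We use the following Chernoff bound. A sum of independent $0$–$1$ variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 The Marking algorithm with linear memory

The counters in [9] are real numbers. To compare with a lower bound in bits, we first note that a random mark can replace each counter. This is a routine variant of the Marking algorithm and its continuous-time analysis [3]. It is given in Algorithm 1.

**Algorithm 1** The Marking algorithm with one bit per coordinate

> **Initialize:** Let $B=\emptyset$ and draw a virtual state $\boldsymbol v\in C$ uniformly.
>
> For each round $t=1,\dots,T$,
>
> 1. On the time interval $(t-1,t]$, simulate independent Poisson clocks, where clock $i$ has rate $\boldsymbol\ell_t(i)$.
> 2. Whenever clock $i$ rings, add $i$ to $B$. If $i\in\boldsymbol v$, then
>    - (a) reset $B=\emptyset$ if every state meets $B$;
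>    - (b) redraw $\boldsymbol v$ uniformly from the states disjoint from $B$.
> 3. Among the values of $\boldsymbol v$ during this round, output one that minimizes $\boldsymbol v\cdot\boldsymbol\ell_t$.

**Proposition 1.** *Algorithm 1 uses $2d$ bits and is $2H_n$-competitive, where $H_n$ is the $n$-th harmonic number.*

*Proof.* Only $B$ and $\boldsymbol v$ are stored. Let $N$ be the number of redraws. The outputs occur in order along the trajectory of $\boldsymbol v$, so the moving cost is at most $N+1$. Redraws occur at rate $\boldsymbol v\cdot\boldsymbol\ell_t\ge\boldsymbol c_t\cdot\boldsymbol\ell_t$, so the expected processing cost is at most $\mathbb E[N]$.

The resets divide time into phases, which depend only on the rings. Given the rings, $\boldsymbol v$ is always uniform on the states disjoint from $B$. When the number of such states falls from $x$ to $y$, a redraw occurs with probability $(x-y)/x\le H_x-H_y$. Hence $\mathbb E[N]\le H_n(\mathbb E[P]+1)$, where $P$ is the number of completed phases.

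In each completed phase, an optimal offline solution either moves or occupies a state while one of its coordinates rings. The expected number of such rings equals its processing cost. Therefore $\mathbb E[P]\le\mathrm{cost}_{\mathrm{OPT}}(\sigma)$. □

## 4 The Nested adversary

Our adversary has $h$ levels and plays for $T=K^h$ rounds. For $0\le j\le h$, divide the rounds into consecutive intervals of length $K^j$, called *$j$-epochs*. Level $j<h$ has a *hidden set* $X_j$, which never changes. In each $j$-epoch it charges losses on a new sample of $X_j$, called its *active set*. The details are given in Algorithm 2, where all random choices are independent.

**Algorithm 2** The Nested adversary

> **Parameter:** Integers $h\ge1$ and $K\ge2$, and $p\in(0,1)$.
>
> **Initialize:** For $j=0,\dots,h-1$, put each coordinate in $X_j$ with probability $p$.
>
> For each round $t=1,\dots,K^h$,
>
> 1. For each $j<h$ such that a $j$-epoch begins at $t$,
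>    - (a) draw a *mask* $R\subseteq[d]$ containing each coordinate with probability $1/(2K)$;
>    - (b) set $Y_j=X_j\cap R$.
> 2. Let $\boldsymbol\ell_t$ be the indicator vector of $Y_0\cup\dots\cup Y_{h-1}$.

The next theorem is our main result. Throughout, $\kappa=2^{-28}$; we have not optimized the constants.

**Theorem 2.** *Let $d,K\ge2$ and $h\ge1$ be integers with $h^2K\ln d\le\kappa d$. There is a set $C\subseteq\{0,1\}^d$ with $\log n=O(hK\log d)$ on which every algorithm using at most $\kappa d/h$ bits has competitive ratio at least $K^h/2$.*

**Corollary 3.** *Let $d$ be sufficiently large. In each case below there is a state set on which every algorithm using $b$ bits has the stated competitive ratio.*

1. *If $d^{2/3}\le b\le\kappa d$, the ratio is $d^{\Omega(d/b)}$.*
2. *If $a\ge1$ is a fixed integer and $b\le\kappa d/(4a+1)$, the ratio exceeds $d^a$. Here $\log n=O(d^{1/4}\log d)$.*
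3. *If $\sqrt{d\ln d}\le b\le d^{2/3}$, the ratio is $2^{\Omega(d/b)}$. Hence it is $2^{\Omega(\sqrt{d/\log d})}$ for all smaller $b$.*

*Proof.* Take $K=\lceil d^{1/4}\rceil$ in cases 1 and 2, and $K=2$ in case 3. Take $h=\lfloor\kappa d/b\rfloor$ in cases 1 and 3, and $h=4a+1$ in case 2. □

The gap already appears on small state sets. With $K=2$ and $h=\lceil\log_2^2d\rceil$, we obtain a set on which $2d$ bits give the ratio $O(\log^3d)$, while $\kappa d/h$ bits force the ratio $d^{\log_2d}/2$.

To prove the theorem, we first analyze the adversary under the following assumption, and then construct a set that satisfies it.

**Assumption 1** *Every state has exactly $m$ elements. With $\lambda=pm$ and some integer $r\ge1$:*

1. *any $r$ distinct states together cover at least $rm/2$ coordinates;*
2. *with probability at least $3/4$, some state is disjoint from $X_0\cup\dots\cup X_{h-1}$;*
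3. *$\lambda\ge128K\ln(12hr)$ and $2^bn\le e^{r\lambda/64}$.*

Lemmas 4–7 are stated under Assumption 1. Put

$$\alpha=\frac1{12h},\qquad Q=\frac{2r}{\alpha}=24hr .$$

We call a state $\boldsymbol c$ *light for* a set $X$ if $|\boldsymbol c\cap X|\le\lambda/8$.

The first lemma says that a configuration can point to only a few light states. It uses the standard device of comparing an exponentially small probability with the number of memory contents (see, e.g., [2, 10]).

**Lemma 4.** *Let $X\subseteq[d]$ contain the coordinates independently, each with probability at least $p/2$. Let $M$ be a random variable with at most $e^{r\lambda/64}$ values, which may depend on $X$ arbitrarily. Define*

$$\Lambda(M)=\{\boldsymbol c\in C:\Pr[\boldsymbol c\text{ is light for }X\mid M]\ge\alpha\}.$$

*Then $\Pr[|\Lambda(M)|\ge Q]\le\alpha$. If $M$ is constant, then $\Lambda(M)=\emptyset$.*

*Proof.* For a fixed state, $|\boldsymbol c\cap X|$ has mean at least $\lambda/2$. So the state is light with probability at most $e^{-\lambda/16}<\alpha$. This proves the last claim.

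Let $U$ be the union of $r$ fixed distinct states. By condition 1, $|U\cap X|$ has mean at least $r\lambda/4$. If all $r$ states are light, then $|U\cap X|\le r\lambda/8$. Hence

$$\Pr[\text{all $r$ states are light}]\le e^{-r\lambda/32}.\tag{1}$$

The values $\mu$ with $\Pr[M=\mu]<\alpha e^{-r\lambda/64}$ have total probability at most $\alpha$. It suffices to show that $|\Lambda(\mu)|<Q$ for every other value $\mu$.

Suppose not. Fix $Q$ members of $\Lambda(\mu)$, and let $N$ count those that are light. Then

$$2r=\alpha Q\le\mathbb E[N\mid M=\mu]\le r+Q\Pr[N\ge r\mid M=\mu],$$

so $\Pr[N\ge r\mid M=\mu]\ge\alpha/2$. Together with (1), this gives

$$\frac{\alpha^2}{2}e^{-r\lambda/64}\le\Pr[N\ge r]\le\binom Qr e^{-r\lambda/32}\le\Big(\frac{2e}{\alpha}\Big)^re^{-r\lambda/32}.$$

Rearranging and taking $r$-th roots, we get $e^{\lambda/64}\le4e/\alpha^3<\alpha^{-4}$. But condition 3 and $K\ge2$ give $\lambda/64\ge4\ln(1/\alpha)$, a contradiction. □

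Now fix an algorithm using $b$ bits and a round $t$. Let

$$\{t\}=I_0\subset I_1\subset\dots\subset I_h=\{1,\dots,T\}$$

be the epochs containing $t$. For $0\le j<h$, define three random variables.

- $M_j$ is the configuration just before the first round of $I_{j+1}$.
- $W_j$ consists of the seed $\omega$, the hidden sets $X_i$ with $i\ne j$, the masks of levels $i\ne j$ drawn before $I_{j+1}$, and the $K$ active sets of level $j$ during $I_{j+1}$.
- $F_j$ consists of the masks of levels $i\ne j$ drawn during $I_{j+1}$, including those drawn in its first round.

Note that $W_j$ contains active sets of level $j$, but no masks of that level. The *candidates* of level $j$ are

$$\Lambda_j=\{\boldsymbol c\in C:\Pr[\boldsymbol c\text{ is light for }X_j\mid W_j,M_j]\ge\alpha\}.$$

We also put $\Lambda_{-1}=\{\boldsymbol c_{t-1}\}$.

The configuration $M_j$ depends only on $\omega$, the hidden sets and the masks drawn before $I_{j+1}$. Therefore

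$$F_j\text{ is independent of }(W_j,M_j,X_j).\tag{2}$$

The next lemma shows that there are few candidates, and that the algorithm rarely holds a light state that is not one of them.

**Lemma 5.** *For $0\le j<h$, each of the following events has probability at most $\alpha$:*

1. *$|\Lambda_j|\ge Q$;*
2. *$\boldsymbol c_{t-1}$ is light for $X_j$ and $\boldsymbol c_{t-1}\notin\Lambda_j$.*

*Moreover, $\Lambda_{h-1}=\emptyset$.*

*Proof.* Condition on $W_j$. Apart from the $K$ active sets, the components of $W_j$ are independent of level $j$. So the coordinates of $X_j$ remain independent. A coordinate that appears in one of these active sets belongs to $X_j$. Any other coordinate belongs to $X_j$ with probability

$$\frac{p\,(1-\frac1{2K})^K}{1-p+p\,(1-\frac1{2K})^K}\ge\frac p2 .$$

Since $M_j$ has at most $2^bn\le e^{r\lambda/64}$ values, Lemma 4 applies and bounds the first event. For $j=h-1$, the configuration $M_j$ is the initial one, which is constant given $W_j$. Thus $\Lambda_{h-1}=\emptyset$.

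For the second event, condition on $(W_j,M_j,F_j)$. This fixes the seed, the configuration before $I_{j+1}$ and all loss vectors during $I_{j+1}$. Hence it fixes $\boldsymbol c_{t-1}$. By (2), the conditional law of $X_j$ is the same as its law given $(W_j,M_j)$. So if $\boldsymbol c_{t-1}\notin\Lambda_j$, then $\boldsymbol c_{t-1}$ is light with conditional probability less than $\alpha$. □

The following lemma links consecutive levels.

**Lemma 6.** *For $0\le j<h$, the following event has probability at most $\alpha$: $|\Lambda_{j-1}|<Q$, and some member of $\Lambda_{j-1}$ that is not light for $X_j$ is disjoint from the active set of level $j$ in round $t$.*

*Proof.* This active set is $X_j\cap R$, where the mask $R$ is drawn in the first round of $I_j$. We claim that $R$ is independent of $(\Lambda_{j-1},X_j)$.

For $j=0$, the claim holds because $R$ is drawn in round $t$. For $j\ge1$, the mask $R$ is part of $F_{j-1}$, whereas $\Lambda_{j-1}$ and $X_j$ are determined by $(W_{j-1},M_{j-1})$. So the claim follows from (2).

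A state that is not light has more than $\lambda/8$ elements in $X_j$. The mask misses all of them with probability at most $e^{-\lambda/(16K)}\le(12hr)^{-8}$. A union bound over fewer than $Q=24hr$ states completes the proof. □

Let $\mathcal D$ be the distribution of the task sequence of Algorithm 2, conditioned on the event that some state is disjoint from all hidden sets.

**Lemma 7.** *Under $\mathcal D$, every algorithm using $b$ bits satisfies $\Pr[\boldsymbol c_{t-1}\cdot\boldsymbol\ell_t\ge1]\ge2/3$ in every round $t\le K^h$. Its competitive ratio is at least $\frac23K^h$.*

*Proof.* First consider the unconditioned adversary. Suppose that $\boldsymbol c_{t-1}\cdot\boldsymbol\ell_t=0$ and that none of the $3h$ events of Lemmas 5 and 6 occurs. Then every list $\Lambda_j$ has fewer than $Q$ members, and $\boldsymbol c_{t-1}$ is disjoint from every active set in round $t$. For $j=0,\dots,h-1$, we thus have

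$$\boldsymbol c_{t-1}\in\Lambda_{j-1}\ \Longrightarrow\ \boldsymbol c_{t-1}\text{ is light for }X_j\ \Longrightarrow\ \boldsymbol c_{t-1}\in\Lambda_j .$$

Since $\boldsymbol c_{t-1}\in\Lambda_{-1}$ and $\Lambda_{h-1}=\emptyset$, this is impossible. Hence

$$\Pr[\boldsymbol c_{t-1}\cdot\boldsymbol\ell_t=0]\le3h\alpha=\tfrac14 .$$

By condition 2, this probability is at most $1/3$ under $\mathcal D$.

If $\boldsymbol c_{t-1}\cdot\boldsymbol\ell_t\ge1$, then round $t$ costs at least $1$ whether or not the algorithm moves. Now concatenate $N$ independent blocks drawn from $\mathcal D$. The bound above applies to each block, because the earlier blocks can be regarded as part of the seed. So the expected cost is at least $\frac23NK^h$, and some fixed sequence in the support has at least this expected cost.

The offline solution pays at most $N$ on that sequence, by moving at the start of each block to a state disjoint from its hidden sets. Letting $N\to\infty$ proves the bound on the ratio. □

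It remains to find a state set that satisfies the assumption.

*Proof (of Theorem 2).* Set

$$\lambda=\lceil128K\ln d\rceil,\qquad m=8h\lambda,\qquad p=\frac1{8h},\qquad r=\Big\lfloor\frac d{64m}\Big\rfloor .$$

The hypothesis gives $m\le2^{11}hK\ln d\le2^{-17}d/h$. In particular, $r\ge d/(128m)$. Draw $2^m$ independent uniform $m$-element subsets of $[d]$, and let $C$ consist of these sets. Then $\log_2n\le m=O(hK\log d)$. We check the three conditions of Assumption 1.

*Condition 1.* Fix $r$ of the $2^m$ sets and reveal their $rm$ elements one at a time. Given the past, each element repeats an earlier one with probability at most $rm/d\le1/64$. So at least $rm/2$ repeats occur with probability at most $2^{rm}64^{-rm/2}=4^{-rm}$. There are at most $2^{rm}$ choices of the $r$ sets. Hence condition 1 fails with probability at most $2^{-rm}\le1/2$.

*Condition 2.* The set $X=X_0\cup\dots\cup X_{h-1}$ contains the coordinates independently, each with probability at most $1/8$. By Hoeffding's inequality, $\Pr[|X|>d/4]\le e^{-d/32}$. If $|X|\le d/4$, then a uniform $m$-element set avoids $X$ with probability at least $(3/4-m/d)^m\ge(2/3)^m$. Over the choice of both $C$ and $X$, therefore,

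$$\Pr[\text{every state meets }X]\le e^{-d/32}+e^{-(4/3)^m}\le\tfrac1{16}.$$

By Markov's inequality, $C$ violates condition 2 with probability at most $1/4$.

*Condition 3.* Since $12hr\le d$, we have $\lambda\ge128K\ln(12hr)$. For $b\le\kappa d/h$,

$$b+\log_2n\le\frac{d}{2^{16}h}=\frac{d}{128m}\cdot\frac{\lambda}{64}\le\frac{r\lambda}{64},$$

so $2^bn\le e^{r\lambda/64}$.

Thus some choice of $C$ satisfies all three conditions, and Lemma 7 gives the theorem. □

Next, we apply the same argument to online combinatorial optimization. There the learner commits to a state before seeing the loss vector and pays no moving cost. Its regret is its total loss minus that of the best fixed state. Regret $\mathrm{poly}(d)\sqrt T$ is attainable by storing the cumulative loss vector [7].

**Corollary 8.** *Fix $a\ge1$ and $\varepsilon\in(0,1)$. For all large $d$, there are a horizon $T=\mathrm{poly}(d)$ and a set $C\subseteq\{0,1\}^d$ with $\log n=O(d^{1/4}\log d)$ such that the following holds. Every learner with expected regret at most $d^aT^{1-\varepsilon}$ on all fixed sequences of length $T$ uses $\Omega(d)$ bits.*

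*Proof.* Take the set constructed above with $K=\lceil d^{1/4}\rceil$ and $h=\lceil4(a+1)/\varepsilon\rceil$, and let $T=K^h$. Regard the learner's choice for round $t$ as $\boldsymbol c_{t-1}$. Under $\mathcal D$ some state has total loss $0$. By Lemma 7, a learner using at most $\kappa d/h$ bits has expected loss at least $2T/3$. This exceeds $d^aT^{1-\varepsilon}$, since $T^\varepsilon\ge d^{a+1}$. □

## 5 Conclusion and future work

We showed that a polynomial competitive ratio for the combinatorial MTS problem under the uniform metric requires $\Omega(d)$ bits in the worst case, while $2d$ bits already give $O(\log n)$. So the reduction in [9] from one counter per state to one per coordinate is essentially the best possible. Below linear memory, the ratio grows at least exponentially in $d/b$, until it reaches $2^{\Omega(\sqrt{d/\log d})}$.

Two questions remain open. First, we have not determined the worst-case ratio when $b=o(d)$. In particular, we do not know whether the best memoryless ratio can be $2^{\Omega(d)}$.

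Secondly, our hard sets are not known to have polynomial-time optimization or sampling oracles. It would be interesting to know whether linear memory is necessary for some class that has both.

## A On explicit state sets

Assumption 1 can also be met by an algebraic construction, with weaker parameters.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $d$, there is an explicit set $C\subseteq\{0,1\}^d$ on which every algorithm using $d^{1-\varepsilon}$ bits has competitive ratio $2^{\Omega(d^\gamma)}$.*

We use the expanders of Guruswami et al. [6, Theorem 3.3]. Let $q$ be a prime, let $k,g,u$ be positive integers, and let $E\in\mathbb F_q[y]$ be irreducible of degree $k$. For a polynomial $f$ of degree less than $k$, put $f_i=f^{g^i}\bmod E$ and

$$\Gamma(f)=\{(y,f_0(y),\dots,f_{u-1}(y)):y\in\mathbb F_q\}\subseteq\mathbb F_q^{u+1}.$$

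Their theorem states that, for any $r\le g^u$ distinct such polynomials, the union of the sets $\Gamma(f)$ has at least $r\,(q-(k-1)(g-1)u)$ elements.

*Proof (of Theorem 9).* Fix an integer $u\ge2/\varepsilon$ and let $q$ be a large prime. Set

$$d=q^{u+1},\qquad k=\lfloor q^{1/u}\rfloor,\qquad g=\Big\lfloor\frac q{2ku}\Big\rfloor,\qquad r=g^u=\Theta(q^{u-1}).$$

Let $C=\{\Gamma(f):\deg f<k\}$, so that $m=q$ and $n=q^k$. For the adversary, take

$$K=2,\qquad\lambda=256\ln d,\qquad p=\frac\lambda q,\qquad h=\Big\lfloor\frac{k\ln q}{4\lambda}\Big\rfloor=\Theta(k).$$

Condition 1 follows from the quoted theorem. For large $q$, we have $12hr\le d$ and $r\ge\max\{k,d^{1-\varepsilon}\}$. So $\lambda\ge128K\ln(12hr)$, and for $b\le d^{1-\varepsilon}$,

$$2^bn\le2^rq^r\le d^{4r}=e^{r\lambda/64}.$$

This is condition 3.

For condition 2, let $\theta=(1-p)^h$ be the probability that a coordinate lies in no hidden set. For large $q$ we have $\theta\ge e^{-2hp}$. Hence $\theta\to1$ as $q\to\infty$, and $\theta^q\ge e^{-2h\lambda}\ge n^{-1/2}$.

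Let $N$ count the states disjoint from all hidden sets. The size of $\Gamma(f)\cap\Gamma(f')$ is at most the number of roots of $f-f'$ in $\mathbb F_q$. Therefore

$$\frac{\mathbb E[N^2]}{\mathbb E[N]^2}\le\mathbb E[\theta^{-Z}],$$

where $Z$ is the number of roots of a uniform polynomial of degree less than $k$.

The zero polynomial contributes $\theta^{-q}/n\le n^{-1/2}$ to the right-hand side. Every other polynomial has $Z<k$, and then $\theta^{-Z}=\sum_{i<k}\binom Zi(1/\theta-1)^i$. For $i<k$, we have $\mathbb E\binom Zi=\binom qi q^{-i}\le1/i!$. Thus

$$\mathbb E[\theta^{-Z}]\le n^{-1/2}+e^{1/\theta-1}\longrightarrow1 .$$

Since $\Pr[N>0]\ge\mathbb E[N]^2/\mathbb E[N^2]$, condition 2 holds for large $q$. By Lemma 7, the ratio is at least $\frac23\,2^h$, which proves the theorem with $\gamma=1/(u(u+1))$. □
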